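\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[textwidth=16cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\sN}{\mathscr{N}}
\newcommand{\PO}{P_{\Omega}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Riemannian Tensor Completion with an Overestimated Rank:\\ Wrong Limits and a Sharp Error Floor}
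\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}
Fixed-rank Riemannian methods for matrix and tensor completion take the rank as an input. We determine their limit in two settings where this input is too large. First, consider an $n\times n\times n_3$ tensor with Gaussian factors, fixed multi-rank and fixed $n_3$, whose tubes are observed with a fixed probability $p<1$. Let the rank of the $k$-th transformed slice be overestimated by a fixed $h_k$. With probability tending to one, the restarted Riemannian conjugate gradient method, initialized by hard thresholding and run with angle tolerance below $\sqrt p/2$, converges linearly to a wrong tensor. The limit is exact except at the missing entries of the $h_k$ rows or columns of largest norm in each slice, where it is asymptotically negligible. A similar failure holds under entrywise sampling when one horizontal slice is amplified. Second, consider the Riemannian gradient flow for a matrix of fixed rank, overestimated by one. Start it sufficiently near the truth, in a deterministic direction with bounded factors and coherence $\mu\le n^{1-c}p$, where $p\le1-c$. The error then falls by a factor $\exp(-n^{-o(1)}\sqrt{np/\mu})$. This exponent is optimal. If one entry of the surplus singular vector exceeds all other factor entries by a power of $n$, the flow converges to a matrix that is wrong in one row, and its error has fallen by the factor $\exp\big(-(\pi/\sqrt8+o(1))\sqrt{np/((1-p)\mu)}\big)$.

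\vspace{2mm}\noindent\textbf{Keywords:} tensor completion, Riemannian optimization, overparameterization, implicit regularization, eigenvector localization

\vspace{2mm}\noindent\textbf{AMS Subject Classifications:} 15A69, 15A83, 60B20, 90C26

\section{Introduction}

Let $\X\in\R^{n\times n\times n_3}$ be a tensor of transformed multi-rank $\br$ that is observed on a set $\Omega$ of entries. The Riemannian approach to completing $\X$ chooses a vector of ranks $\bs$ and solves
\begin{equation}\label{model}
\min\ \tfrac12\|\PO(\Z-\X)\|_F^2\quad\text{s.t.}\quad\rank_t(\Z)=\bs ,
\end{equation}
where $\PO$ sets the unobserved entries to zero. For $n_3=1$ this is the matrix completion method of Vandereycken \cite{Van}, for which Wei, Cai, Chan and Leung \cite{WCCL} proved recovery guarantees. Nonconvex matrix completion is now understood at optimal or nearly optimal sample sizes \cite{CLY,Har}. Song, Wang and Ng \cite{SWN} introduced \eqref{model} for third-order tensors and analyzed a restarted conjugate gradient method when $\bs=\br$.

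In applications $\br$ has to be guessed. Two experiments in \cite{SWN} vary $\bs$ and find that the results deteriorate when $\bs$ exceeds $\br$. Similar observations motivate rank-adaptive methods \cite{GA}. The existing theory does not explain them. For measurements with a restricted isometry property, Luo and Zhang \cite{LZ} show that Riemannian gradient descent tolerates an overestimated rank. For completion, Ma and Fattahi \cite{MF} show that overparameterized factored gradient descent approximates a positive semidefinite matrix to an accuracy set by a small initialization. Chen and Li \cite{CL} treat a mismatched rank for a regularized objective.

It is clear that \eqref{model} can have wrong solutions when $\bs$ is too large, since altering the missing entries of one row raises the rank by at most one. These solutions are highly coherent. With the correct rank, unregularized iterations are known to stay incoherent \cite{MWCC,WCW}. The question is whether this implicit regularization also keeps them away from the wrong solutions, and if not, where they converge. We know of no earlier theorem that identifies the limit.

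\subsection{The Contribution}

Our first result, Theorem \ref{thm1}, concerns the algorithm of \cite{WCCL,SWN} with its hard thresholding initialization. The data have Gaussian factors and fixed ranks, the sampling ratio $p$ is fixed, and the angle tolerance of the restart test is below $\sqrt p/2$. For matrices the conclusion is as follows. If the rank is overestimated by $h$, then with probability tending to one the algorithm \emph{returns the true matrix with the missing entries of its $h$ largest rows or columns replaced by almost zero}. The training error tends to zero linearly, and the failure occurs even when $99\%$ of the entries are observed. The theorem covers tensors under tubal sampling, and tensors with one amplified horizontal slice under entrywise sampling.

Our second result, Theorem \ref{thm2}, shows that an accurate and incoherent initial guess need not remove the problem. It concerns the gradient flow for matrices, with a surplus of one, and allows sampling ratios as low as $n^{-1+c}$ for any fixed $c>0$. From a sufficiently close start of coherence $\mu$, the error decays like $e^{-t}$ for a time $n^{-o(1)}\sqrt{np/\mu}$. If a single entry dominates the start by a power of $n$, the decay ends at time
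\[
(1+o(1))\,\frac{\pi}{\sqrt8}\sqrt{\frac{np}{(1-p)\mu}} ,
\]
and the flow converges to a wrong matrix. Here $\mu$ may be an arbitrarily small power of $n$. For such starts, the limit reduces the initial error by a factor $\epsilon$ only if about $(8/\pi^2)(1-p)\mu n\log^2(1/\epsilon)$ entries are observed. The required sample size therefore depends on the desired accuracy, although the data are noiseless.

The proofs use several known ideas. The effect of heavy rows on spectral methods was noted in \cite{KMO}. Our Schur complement argument follows the study of localized extreme eigenvectors in \cite{LS,ADK}. The factor equations of the flow are those of dynamical low-rank approximation \cite{KL}. Expansions of iterations in trees appear in \cite{BLM}. We use them to obtain bounds that hold for all coefficient functions simultaneously, which lets us follow the flow through its instability without resampling.

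Section 2 fixes notation. Section 3 shows that certain affine families of wrong solutions attract the algorithms. Section 4 shows that the two kinds of initial guesses lead to such families. Section 5 lists what remains open. The longer proofs of lemmas are in the Appendix.

\section{Preliminaries}

Throughout, $n\to\infty$, while $n_3$ and all ranks are fixed. ``With high probability'' means with probability $1-o(1)$. We write $\|\cdot\|$ for the spectral or Euclidean norm, and $|\cdot|$ for the norm of an array of fixed size.

\subsection{Tensors}

Let $\Phi$ be the orthogonal DCT matrix of order $n_3$; any orthogonal matrix would do. The transformed slices of $\Z$ are $\widehat\Z^{(k)}=\sum_c\Phi_{kc}\Z(:,:,c)$. The vector of their ranks is the multi-rank $\rank_t(\Z)$ \cite{KKA}. The smallest nonzero singular value among these slices is $\sigma_{\min}(\Z)$. A \emph{line} of a matrix is a row or a column.

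Under \emph{entrywise sampling}, each entry belongs to $\Omega$ independently with probability $p$. Under \emph{tubal sampling} \cite{ZA}, each tube $(a,b,:)$ does, and $\PO$ acts on all transformed slices by the same mask. The two models coincide when $n_3=1$.

\subsection{Manifolds}

Let $\M_\bs$ be the manifold of tensors of multi-rank $\bs$. Its tangent space $T_\Z$ consists of the tensors with transformed slices $U_kA_k^T+B_kV_k^T$, where $U_k$ and $V_k$ span the column and row spaces of $\widehat\Z^{(k)}$. The map $H_\bs$ truncates the SVD of the $k$-th transformed slice at rank $s_k$.

\begin{lemma}\label{geo}
Let $\Y,\Z\in\M_\bs$ and $\sigma=\sigma_{\min}(\Z)$.
\begin{enumerate}
\item[(i)] $\|P_{T_\Y}-P_{T_\Z}\|\le2\|\Y-\Z\|_F/\sigma$ and $\|(I-P_{T_\Y})\Z\|_F\le\|\Y-\Z\|_F^2/\sigma$.
\item[(ii)] If $\mathcal S\in T_\Z$ and $\|\mathcal S\|_F\le\sigma/2$, then $\|H_\bs(\Z+\mathcal S)-\Z-\mathcal S\|_F\le\|\mathcal S\|_F^2/\sigma$.
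\item[(iii)] Let $X$ be a matrix of rank $r$ with $\sigma_1(X)=O(\sigma_r(X))$, and let $\|N\|\le\sigma_r(X)/4$. Then
\[
\|X+N-H_r(X+N)-(I-P_{T_X})N\|=O(\|N\|^2/\sigma_r(X)).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is \cite[Lemma 4.1]{WCCL} applied to each slice; see also \cite[Lemma 3.2]{SWN}. For (ii), write a slice of $\Z+\mathcal S$ in singular bases as
$\left(\begin{smallmatrix}\Sigma+S_{11}&S_{12}\\S_{21}&0\end{smallmatrix}\right)$.
Replacing the zero block by $S_{21}(\Sigma+S_{11})^{-1}S_{12}$ restores the rank and gives the bound. For (iii), write $X+N-H_r(X+N)=\Pi_1'(X+N)\Pi_2'$, where $\Pi_1',\Pi_2'$ annihilate the leading $r$ singular vectors. By Wedin's theorem they are within $O(\|N\|/\sigma_r)$ of the corresponding projections $\Pi_1,\Pi_2$ for $X$. Now use $\Pi_1'X\Pi_2'=(\Pi_1'-\Pi_1)X(\Pi_2'-\Pi_2)$.
\end{proof}

\subsection{Random Matrices}

We use the matrix Bernstein inequality \cite{Tr} and the following three facts.
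\begin{enumerate}
\item[(P1)] A symmetric matrix of order at most $2n$, with independent centered entries bounded by $b$ and row variance sums at most $v$, has norm $O(\sqrt v+b\sqrt{\log n})$ with high probability \cite{BvH}.
\item[(P2)] If $y$ has independent centered coordinates of sub-Gaussian norm at most $K$, then $|y^TMy-\mathbb Ey^TMy|>t$ has probability at most $2\exp(-c\min\{t^2/(K^4\|M\|_F^2),\,t/(K^2\|M\|)\})$ \cite{RV}.
\item[(P3)] Let $T=\{UA^T+BV^T\}$, where $U,V$ are deterministic, have orthonormal columns, and have squared row norms $o(p/\log n)$. Then $\|P_T-p^{-1}P_T\PO P_T\|=o(1)$ with high probability. This is the local isometry of \cite{CR}, and follows from the matrix Bernstein inequality.
\end{enumerate}

\section{The Convergence Analysis}

\subsection{The Algorithm}

We state the method of \cite{WCCL,SWN} for the sampling models above. It has restart parameters $k_1,k_2\ge0$. The values used in \cite{SWN} are $k_1=0.1$ and $k_2=1$. The choice $k_2=0$ gives Riemannian gradient descent.

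\medskip\noindent\textbf{Algorithm 1.} Given $\X_0\in\M_\bs$ and $\Q_{-1}=0$, repeat for $l=0,1,\dots$:
\begin{enumerate}
\item Set $\G_l=\PO(\X-\X_l)$, $g_l=P_{T_{\X_l}}\G_l$ and $\D_l=P_{T_{\X_l}}\Q_{l-1}$. Stop if $g_l=0$.
\item If $|\langle g_l,\D_l\rangle|\le k_1\|g_l\|_F\|\D_l\|_F$ and $\|g_l\|_F\le k_2\|\D_l\|_F$, set $\beta_l=-\langle g_l,\PO\D_l\rangle/\|\PO\D_l\|_F^2$. Otherwise set $\beta_l=0$.
\item Set $\Q_l=g_l+\beta_l\D_l$, $\alpha_l=\langle g_l,\Q_l\rangle/\|\PO\Q_l\|_F^2$ and $\X_{l+1}=H_\bs(\X_l+\alpha_l\Q_l)$.
\end{enumerate}
We also consider the gradient flow on $\M_\bs$,
\begin{equation}\label{flow}
\dot\Y=p^{-1}P_{T_\Y}\PO(\X-\Y).
\end{equation}

\subsection{Attracting Families of Solutions}

\begin{definition}
Let $\Z\in\M_\bs$ satisfy $\PO\Z=\PO\X$, let $\sN$ be a subspace of $\ker\PO$, and let $0<\lambda\le1$. The pair $(\Z,\sN)$ is \emph{$\lambda$-attracting} if every tensor in $\Z+\sN$ has multi-rank at most $\bs$, and
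\[
\|\PO\mathcal S\|_F\ge\lambda\|P_{\sN^\perp}\mathcal S\|_F\qquad\text{for all }\mathcal S\in T_\Z .
\]
\end{definition}

The first condition implies $\sN\subseteq T_\Z$. The next lemma gives a Polyak--{\L}ojasiewicz inequality near $\Z$.

\begin{lemma}\label{pl}
Let $(\Z,\sN)$ be $\lambda$-attracting, $\sigma=\sigma_{\min}(\Z)$ and $\epsilon\le\lambda/32$. For $\Y\in\M_\bs$ with $\|\Y-\Z\|_F\le\epsilon\sigma$, put $\G=\PO(\X-\Y)$ and $g=P_{T_\Y}\G$. Then
\begin{gather}
\|\PO\mathcal S\|_F\ge\lambda\|P_{\sN^\perp}\mathcal S\|_F-8\epsilon\|\mathcal S\|_F\qquad(\mathcal S\in T_\Y),\label{inj}\\
\|\G\|_F\ge\tfrac\lambda2\|P_{\sN^\perp}(\Y-\Z)\|_F,\qquad
\|g\|_F\ge\tfrac\lambda4\|\G\|_F,\qquad
\|P_\sN g\|_F\le2\epsilon\|\G\|_F .\label{pl2}
\end{gather}
\end{lemma}

\begin{proof}
By the triangle inequality, \eqref{inj} holds for every $\mathcal S$ within distance $4\epsilon\|\mathcal S\|_F$ of $T_\Z$. By Lemma \ref{geo}(i) this includes all of $T_\Y$.

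Let $\Delta=P_{\sN^\perp}(\Y-\Z)$. The tensor $\Y-\Delta\in\Z+\sN$ lies in $\M_\bs$ and has $\sigma_{\min}\ge\sigma/2$. Hence $\|(I-P_{T_\Y})\Delta\|_F\le2\epsilon\|\Delta\|_F$, and \eqref{inj} also holds for $\Delta$. Since $\G=-\PO\Delta$, the first inequality of \eqref{pl2} follows. The second follows from
\[
\|g\|_F\|\Delta\|_F\ge|\langle\G,P_{T_\Y}\Delta\rangle|\ge\|\G\|_F^2-2\epsilon\|\G\|_F\|\Delta\|_F .
\]
The third follows from $P_\sN P_{T_\Z}\G=P_\sN\G=0$.
\end{proof}

\begin{proposition}\label{trap}
Let $(\Z,\sN)$ be $\lambda$-attracting and $\sigma=\sigma_{\min}(\Z)$.
\begin{enumerate}
\item[(i)] If $d=\|\Y(0)-\Z\|_F\le\lambda^2\sigma/200$, then the flow \eqref{flow} converges to a point of $\Z+\sN$ within distance $5d/\lambda$ of $\Z$.
\item[(ii)] Suppose $2k_1<\lambda$. There are $\chi,\epsilon_0,C>0$, depending only on $\lambda$ and $k_1$, with the following property. If some iterate of Algorithm 1 has $d=\|\X_l-\Z\|_F\le\epsilon_0\sigma$ and $\|P_\sN\D_l\|_F\le\chi\|\D_l\|_F$, then the iterates converge linearly to a point of $\Z+\sN$ within distance $Cd$ of $\Z$.
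\end{enumerate}
\end{proposition}

\begin{proof}
(i) While $\|\Y-\Z\|_F\le\lambda\sigma/32$, we have
\[
\tfrac{d}{dt}\|\G\|_F=-\frac{\|g\|_F^2}{p\|\G\|_F}\le-\tfrac\lambda4\|\dot\Y\|_F .
\]
Thus the path has length at most $4d/\lambda$ and never leaves this ball. By \eqref{pl2}, $\G\to0$ and the limit lies in $\Z+\sN$.

(ii) Fix $\lambda'\in(2k_1,\lambda)$. Choose $\chi$ small, and then $\epsilon$ much smaller than $\chi$. By \eqref{inj}, in the ball of radius $\epsilon\sigma$ every tangent vector with
\begin{equation}\label{cone}
\|P_\sN\mathcal S\|_F\le\chi\|\mathcal S\|_F
\end{equation}
satisfies $\|\PO\mathcal S\|_F\ge\lambda'\|\mathcal S\|_F$. Suppose $\X_l$ is in this ball and $\D_l$ satisfies \eqref{cone}. Then $b=\|\beta_l\D_l\|_F/\|g_l\|_F\le1/\lambda'$. Whether or not a restart occurs,
\[
\|\Q_l\|_F^2\ge(1-2k_1/\lambda'+b^2)\|g_l\|_F^2,\qquad\langle g_l,\Q_l\rangle\ge\tfrac12\|g_l\|_F^2 .
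\]
Hence $\|\Q_l\|_F\asymp\|g_l\|_F$, and $\|\beta_l\D_l\|_F\le\varrho\|\Q_l\|_F$ for a constant $\varrho<1$. By \eqref{pl2},
\[
\|P_\sN\Q_l\|_F\le(\varrho\chi+O(\epsilon))\|\Q_l\|_F .
\]
So $\Q_l$ satisfies \eqref{cone}. If $\X_{l+1}$ is in the ball, then $\|\D_{l+1}-\Q_l\|_F\le4\epsilon\|\Q_l\|_F$, and $\D_{l+1}$ satisfies \eqref{cone} too.

The step $\mathcal S=\alpha_l\Q_l$ obeys $\|\G_l-\PO\mathcal S\|_F^2=\|\G_l\|_F^2-\|\PO\mathcal S\|_F^2$, where
\[
\|\PO\mathcal S\|_F=\langle g_l,\Q_l\rangle/\|\PO\Q_l\|_F\ge c\|\G_l\|_F .
\]
Also $\|\mathcal S\|_F\le\|\G_l\|_F/\lambda'$. By Lemma \ref{geo}(ii), the retraction changes the step by $O(\epsilon)\|\G_l\|_F$. Therefore $\|\G_{l+1}\|_F\le(1-c')\|\G_l\|_F$ and $\|\X_{l+1}-\X_l\|_F=O(\|\G_l\|_F)$. The total displacement is $O(d)$, so the induction continues when $\epsilon_0$ is much smaller than $\epsilon$. The limit lies in $\Z+\sN$ by \eqref{pl2}.
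\end{proof}

\section{The Initialization}

\subsection{Hard Thresholding}

In this subsection $p\in(0,1)$ is fixed. Let $\widehat\X^{(k)}=P_kQ_k^T$, where $P_k,Q_k\in\R^{n\times r_k}$ have independent standard Gaussian entries and $r_k\ge1$. For equal $r_k$ these are the synthetic data of \cite{SWN}. Put
\[
\bs=\br+\bh,\qquad\X_0=H_\bs(p^{-1}\PO\X),\qquad\mathcal N=p^{-1}\PO\X-\X .
\]
We consider two models. Each comes with a subspace $\sL$ and a scale $\omega$.
\begin{description}
\item[Model T.] Sampling is tubal, and $\bh\ne0$ is any fixed vector of nonnegative integers. Let $J_k$ be the $h_k$ lines of $\widehat\X^{(k)}$ of largest Euclidean norm. The space $\sL$ consists of the tensors whose $k$-th transformed slice is supported on $J_k$ for every $k$. Put $\omega=\sqrt{n\log n}$.
\item[Model E.] Sampling is entrywise and $\bh=(1,\dots,1)$. Every entry in the first row of each $P_k$ is replaced by $\log n$, which keeps the coherence polylogarithmic. The space $\sL$ consists of the tensors supported on the first horizontal slice. Put $\omega=\sqrt n\log n$.
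\end{description}
In both models $\PO$ commutes with $P_\sL$, and all tensors in $\X+\sL$ have multi-rank at most $\bs$. Let $\sN=\sL\cap\ker\PO$, and define
\[
\Z_\beta=\X-P_\sN\X+\beta\PO P_\sL\X,\qquad\beta_*=p^{-1}-1 .
\]
Thus $\Z_{\beta_*}=\X+P_\sL\mathcal N$, and $\Z_0$ is obtained from $\X$ by erasing the missing entries of the selected lines. In this subsection, $o(\cdot)$ and $O(\cdot)$ are understood in probability. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{init}
In both models, $\|\X_0-\Z_{\beta_*}\|_F=o(\omega)$.
\end{lemma}

\begin{lemma}\label{nondeg}
In both models the following hold with high probability.
\begin{enumerate}
\item[(i)] $\|P_\sL\X\|_F\asymp\omega$ and $\|P_\sN\X\|_F^2=(1-p+o(1))\|P_\sL\X\|_F^2$.
\item[(ii)] For $\beta\in\{0,\beta_*\}$, we have $\Z_\beta\in\M_\bs$ and $\sigma_{\min}(\Z_\beta)\ge c\,\omega$.
\item[(iii)] For every fixed $\lambda<\sqrt p$, the pair $(\Z_0,\sN)$ is $\lambda$-attracting.
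\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm1}
Fix $p\in(0,1)$, $0\le k_1<\sqrt p/2$ and $k_2\ge0$. In Model T and in Model E, with high probability, Algorithm 1 started from $\X_0$ converges linearly to a tensor $\X_\infty$ such that
\[
\X_\infty-\X\in\sN,\qquad\|P_\sN\X_\infty\|_F=o(\|P_\sN\X\|_F).
\]
In particular, $\PO\X_\infty=\PO\X$, while $\|\X_\infty-\X\|_F^2=(1-p+o(1))\|P_\sL\X\|_F^2$.
\end{theorem}

\begin{proof}
All errors are measured in the Frobenius norm. Put $\mathcal S=-\beta_*\PO P_\sL\X$. This tensor lies in $\sL$, is orthogonal to $\sN$, has norm of order $\omega$, and satisfies $\PO\mathcal S=\mathcal S$. By Lemma \ref{nondeg}(ii), $\sL$ is contained in the tangent spaces at $\Z_{\beta_*}$ and at $\Z_0$.

Lemma \ref{init} gives $\G_0=\mathcal S+o(\omega)$. Lemma \ref{geo}(i) then gives $\Q_0=g_0=\mathcal S+o(\omega)$, and hence $\alpha_0=1+o(1)$. Since $\Z_{\beta_*}+\mathcal S=\Z_0$ and $H_\bs$ is a best approximation, $\X_1=\Z_0+o(\omega)$. Another use of Lemma \ref{geo}(i) shows that $\D_1=\mathcal S+o(\omega)$, so $\|P_\sN\D_1\|_F=o(\|\D_1\|_F)$.

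Choose $\lambda\in(2k_1,\sqrt p)$. Proposition \ref{trap}(ii) applies at $l=1$. The limit lies in $\Z_0+\sN=\X+\sN$, at distance $o(\omega)$ from $\Z_0$. Finally, $P_\sN\Z_0=0$, and Lemma \ref{nondeg}(i) completes the proof.
\end{proof}

For $k_1=0.1$, the theorem covers every $p\in(0.04,1)$.

\subsection{Incoherent Initial Guesses}

In Theorem \ref{thm1} the surplus singular vectors are concentrated from the start. We now show that the dynamics can concentrate them without such help. We take $n_3=1$. Under tubal sampling the flow \eqref{flow} acts on each transformed slice separately, so the result applies to each slice of a tensor as well.

Let $X$ be a deterministic $n\times n$ matrix of rank $r$, with orthonormal singular bases $U,V$ and arbitrary nonzero singular values. Let
\[
E_0=UB_0^T+W_0V^T+u_0v_0^T
\]
be deterministic, where $u_0\perp U$ and $v_0\perp V$ are unit vectors, $U^TW_0=0$, and $\|W_0\|_F+\|B_0\|_F=O(1)$. Let $Y(t)$ be the flow \eqref{flow} on the matrices of rank $r+1$, started from $Y(0)=H_{r+1}(X+sE_0)$ with $s>0$. For a fixed $c_*>0$, consider two conditions.
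\begin{enumerate}
\item[(A1)] Every entry of $[U,W_0,u_0]$ and $[B_0,V,v_0]$ has square at most $\mu/n$. Moreover, $\mu\le n^{1-c_*}p$ and $p\le1-c_*$.
\item[(A2)] $u_0(1)^2=\mu/n$, and all the other entries in (A1) have square at most $n^{-c_*}\mu/n$.
\end{enumerate}
Here $p$ and $\mu$ may depend on $n$. Put
\[
T_0=\frac{\pi}{\sqrt8}\sqrt{\frac{np}{(1-p)\mu}} .
\]

Let $\delta_{ab}$ be the indicator of $(a,b)\in\Omega$, and let $\eta_{ab}=\delta_{ab}/p-1$. Let $\mathscr C$ be the manifold of matrices $E$ for which $(I-UU^T)E(I-VV^T)$ has rank one. We write its points as
\[
E=\sigma F,\qquad F=UB^T+WV^T+uv^T,
\]
with $\sigma>0$, $U^TW=0$, and unit vectors $u\perp U$, $v\perp V$. The \emph{cone flow} is the gradient flow of $\|\PO E\|_F^2/(2p)$ on $\mathscr C$, started from $E_0$. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{blowup}
As $s\to0$, $(Y(t)-X)/s$ converges to the cone flow $E(t)$, uniformly on every compact interval on which $E$ exists. With $N_{ab}=\eta_{ab}F_{ab}$ and $\psi=u^TNv$, the cone flow is given by $\dot\sigma=-(1+\psi)\sigma$ and
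\begin{equation}\label{ode}
\begin{aligned}
\dot W&=\psi W-(I-UU^T)NV,&\qquad\dot B&=\psi B-N^TU,\\
\dot u&=\psi u-(I-UU^T)Nv,&\dot v&=\psi v-(I-VV^T)N^Tu .
\end{aligned}
\end{equation}
\end{lemma}

\begin{lemma}\label{main}
Assume (A1).
\begin{enumerate}
\item[(i)] For fixed $c\in(0,c_*/2)$, with high probability $\|e^tE(t)-E_0\|_F=o(1)$ uniformly for $t\le n^{-c}\sqrt{np/\mu}$.
\item[(ii)] Assume also (A2). With high probability there is $t_2=(1+o(1))T_0$ such that the cone flow exists up to $t_3=t_2+200\log n$, and
\[
\log\sigma(t_2)=-(1+o(1))T_0,\qquad p^{-1}\|\PO F(t_2)\|_F^2=o(1).
\]
Moreover, for $t\le t_3$, every matrix $S$ obtained from a matrix $UA^T+C[V,v(t)]^T$ by setting its first row to zero satisfies
\begin{equation}\label{rip}
\tfrac12\|S\|_F^2\le p^{-1}\|\PO S\|_F^2\le2\|S\|_F^2 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm2}
Assume (A1), and fix $c\in(0,c_*/2)$. With high probability there is $s_0>0$, depending on $X$, $E_0$ and $\Omega$, such that the following hold for all $s<s_0$.
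\begin{enumerate}
\item[(i)] $\|Y(t)-X\|_F=(1+o(1))e^{-t}\|Y(0)-X\|_F$ for all $t\le n^{-c}\sqrt{np/\mu}$.
\item[(ii)] If (A2) also holds, then $Y(t)$ converges to a matrix $Y_\infty\ne X$. It differs from $X$ only at unobserved entries of the first row, and
\[
\log\frac{\|Y_\infty-X\|_F}{\|Y(0)-X\|_F}=-\Big(\frac{\pi}{\sqrt8}+o(1)\Big)\sqrt{\frac{np}{(1-p)\mu}} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Lemmas \ref{blowup} and \ref{main}(i). For (ii), we first show that the cone flow almost stops after $t_2$, and then return to the original flow.

\emph{Step 1.} Fix $t\in[t_2,t_3]$, and suppose that $\mathcal E=p^{-1}\|\PO F\|_F^2$ is below a small constant. Write $F=F'+e_1f^T$, where $F'$ has zero first row. Split $f=f_{\rm o}+f_{\rm m}$ into its observed and missing parts. Put $\Delta=F-e_1f_{\rm m}^T$ and $G=p^{-1}\PO F$. By \eqref{rip},
\begin{equation}\label{del}
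\|\Delta\|_F^2\le2\mathcal E,\qquad\|f_{\rm o}\|^2\le p\mathcal E,\qquad\langle G,\Delta\rangle=\mathcal E,\qquad\|G\|_F^2=\mathcal E/p .
\end{equation}
Let $\Pi_1,\Pi_2$ project onto the orthogonal complements of $[U,u]$ and $[V,v]$. The component of $\Delta$ normal to $\mathscr C$ is $-(\Pi_1e_1)(\Pi_2f_{\rm m})^T$.

From $u^TFv=1$ we get $|f^Tv|\ge1-\|F'\|_F\ge1/2$. From $\Pi_1Fv=0$ we then get $\|\Pi_1e_1\|\le2\|F'\|_F$. Next, $F\Pi_2=UB^T\Pi_2$, and the first row of $U$ has norm $o(\sqrt p)$. Hence $\|\Pi_2f\|\le\sqrt p\,\|F'\|_F$, and $\|\Pi_2f_{\rm m}\|=O(\sqrt{p\mathcal E})$. The normal component therefore contributes $O(\mathcal E^{3/2})$ to $\langle G,\Delta\rangle$. By \eqref{del}, the tangential part of $G$ has squared norm at least $\mathcal E/8$.

Put $\rho=p^{-1/2}\|\PO E\|_F=\sigma\sqrt{\mathcal E}$. We have shown that
\[
\dot\rho=-\|\dot E\|_F^2/\rho\le-\|\dot E\|_F/\sqrt8\le-\rho/8
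\]
as long as $\rho/\sigma$ is small. At $t_2$ we have $\rho=o(\sigma)$, and $\sigma$ is a $1$-Lipschitz function of $E$. So these inequalities persist on $[t_2,t_3]$, and $\sigma(t_3)=(1+o(1))\sigma(t_2)$. From now on evaluate everything at $t_3$, and put $w=\sigma f_{\rm m}$. By \eqref{del},
\begin{equation}\label{close}
\|E(t_3)-e_1w^T\|_F\le n^{-20}\sigma .
\end{equation}

\emph{Step 2.} Let $Z=X+se_1w^T$, and let $\sN$ be the space of matrices supported on the missing entries of the first row. Multiply \eqref{close} by $I-UU^T$ and $I-VV^T$. This shows that $(I-VV^T)w$ has norm $(1+o(1))\sigma$ and makes an angle $O(n^{-20})$ with $\pm v$. Hence, for small $s$, the matrix $Z$ has rank $r+1$ and $\sigma_{\min}(Z)\ge s\sigma/2$. Its column and row spaces are spanned by $[U,e_1]$ and $[V,w]$.

For $S\in T_Z$, let $S'$ be $S$ with its first row set to zero. By \eqref{rip} and $p\ge1/n$, we have $\|\PO S'\|_F\ge\frac12\sqrt p\,\|S'\|_F$. Thus $(Z,\sN)$ is $\frac12\sqrt p$-attracting. Lemma \ref{blowup} and \eqref{close} give $\|Y(t_3)-Z\|_F\le2n^{-20}s\sigma$ for small $s$. By Proposition \ref{trap}(i), $Y(t)$ converges to a point of $X+\sN$ within $o(s\sigma)$ of $Z$.

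Finally, $\|w\|\asymp\sigma$. The lower bound was just proved. The upper bound holds because $\|F(t_3)\|_F=O(1)$, by \eqref{rows} and \eqref{boot} in the Appendix. Since $\|Y(0)-X\|_F\asymp s$, Lemma \ref{main}(ii) gives the stated formula.
\end{proof}

Starts that satisfy (A2) are easy to produce. Suppose the entries of $U,V$ are $O(n^{-1/2}\log^Cn)$ and $\mu\ge n^{2c_*}$. Take $W_0=B_0=0$, and let $u_0,v_0$ be the normalized projections of $g+\sqrt\mu\,e_1$ and $g'$ onto $U^\perp$ and $V^\perp$. Here $g,g'$ are standard Gaussian vectors drawn independently of $\Omega$. With high probability (A2) holds, with $\mu$ replaced by $(1+o(1))\mu$. In this range, the time in part (i) is therefore optimal up to the arbitrarily small power $n^c$.

\section{Conclusion}

In both settings studied here, a surplus rank is spent on releasing a single line, or a single horizontal slice, from the low rank constraint. Hard thresholding selects that line at once. The gradient flow, started from an incoherent point with one dominant entry, selects it after a time of order $\sqrt{np/\mu}$. Thus the tolerance to overparameterization that holds under restricted isometry does not carry over to completion.

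Theorem \ref{thm1} needs a fixed sampling ratio, and it does not cover unmodified Gaussian tensors with $n_3>1$ under entrywise sampling. Theorem \ref{thm2} concerns the flow with a surplus of one, and gives no explicit value of $s_0$. It also leaves open the limit from starts without a dominant entry.

\section{Appendix}

\subsection{Proof of Lemma \ref{init}}

We work in one transformed slice and omit $k$. Write $X=PQ^T$, and let $N$ be the corresponding slice of $\mathcal N$. The nonzero singular values of $X$ are $(1+o(1))n$.

In Model E, the matrix $N$ without its first row has norm $O(\sqrt{n\log n})=o(\omega)$, by (P1). So $X+N$ is within $o(\omega)$, in spectral norm, of the slice of $\Z_{\beta_*}$, which has rank at most $r+1$. The same is then true of $H_{r+1}(X+N)$. The difference has bounded rank, and the claim follows.

We turn to Model T. Index the $2n$ lines by $i$. Let $\xi_i\in\R^r$ be the corresponding row of $P$ or $Q$, and put $t_i=|\xi_i|^2$. The $t_i$ are independent $\chi^2_r$ variables. By the extreme value theory of this distribution, the $h+1$ largest values $t_{(1)}>\dots>t_{(h+1)}$ are $(2+o(1))\log n$, and their gaps are bounded away from zero in probability. Line $i$ of $X$ has squared norm $n(t_i+o(1))$. So $J$ consists of the indices of $t_{(1)},\dots,t_{(h)}$.

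Condition on $X$, and put $\varkappa=(1-p)/p$. The entry of $N$ where lines $i$ and $j$ cross is centered, has size $O(\log n)$, and has variance $\varkappa(\xi_i^T\xi_j)^2$. A second moment calculation gives $\|P_{T_X}N\|_F=O(\sqrt n)$, and (P1) gives $\|N\|=O(\omega)$. Let $R=X+N-H_r(X+N)$. Lemma \ref{geo}(iii) yields
\begin{equation}\label{R}
\|R-(I-P_{T_X})N\|=O(\log n),\qquad\|H_r(X+N)-X\|_F=\|R-N\|_F=O(\sqrt n).
\end{equation}
Since $H_{r+h}(X+N)=H_r(X+N)+H_h(R)$, it remains to find $H_h(R)$.

Call $i$ \emph{heavy} if $t_i>(\log\log n)^2$, and \emph{light} otherwise. Let $\iota$ denote any quantity that is $o(\log^{-C}n)$ for every $C$. There are $\iota n$ heavy lines. Listing them first, write
\[
\begin{pmatrix}0&N\\N^T&0\end{pmatrix}\quad\text{as}\quad\begin{pmatrix}A&B^T\\B&D\end{pmatrix}.
\]
By (P1), $\|A\|=\iota\sqrt n$ and $\|D\|=O(\sqrt n\log\log n)$. The heavy coordinates of the singular bases of $X$ have total norm $\iota$. Let $\Pi$ project the light coordinates onto the orthogonal complement of the light parts of these bases. By \eqref{R}, the symmetric dilation of $R$ is within $\iota\sqrt n$ of
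\[
M=\begin{pmatrix}0&B^T\Pi\\\Pi B&\Pi D\Pi\end{pmatrix}.
\]

For $j=0,1,2$, the matrix $M_j=\Pi(\Pi D\Pi)^j\Pi$ is independent of $B$. For a fixed unit vector $y$, the coordinates of $By$ are independent, with sub-Gaussian norm $O(\log n)$. Apply (P2) on a $\frac14$-net of the unit sphere in the heavy coordinates. This gives
\[
\|B^TM_jB-\mathbb E_B(B^TM_jB)\|=\iota n\|D\|^j .
\]
The expectation is diagonal. Its $i$-th entry is $\varkappa\sum_l(\xi_i^T\xi_l)^2(M_j)_{ll}$, where $l$ runs over the light lines crossing $i$. The matrix $M_j-D^j$ has bounded rank and norm at most $2\|D\|^j$, so we may replace $M_j$ by $D^j$ here. We have $D_{ll}=0$, and $(D^2)_{ll}=\varkappa n(t_l+\iota)$ by Hoeffding's inequality. Since $\mathbb E|\xi|^2\xi\xi^T=(r+2)I$, the three diagonal entries are
\[
\varkappa n(t_i+\iota),\qquad0,\qquad\varkappa^2n^2t_i(r+2+o(1)).
\]

For $z=\sqrt{\varkappa n\tau}$ with $\tau\ge\log n$, consider the Schur complement
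\[
S(z)=B^T\Pi(z-\Pi D\Pi)^{-1}\Pi B-z .
\]
Expand the inverse to second order. The remainder contributes $O(\|B\|^2\|D\|^3/(nz^3))=o(1)$ to $zS(z)/(\varkappa n)$. Therefore, uniformly in $\tau$ and in spectral norm,
\begin{equation}\label{schur}
\frac{zS(z)}{\varkappa n}=\diag\Big(t_i\big(1+\tfrac{r+2}{\tau}\big)-\tau\Big)+o(1).
\end{equation}
Since $z>\|D\|$, the number of eigenvalues of $M$ above $z$ equals the number of positive eigenvalues of $S(z)$. So the $j$-th largest eigenvalue $z_j$ of $M$ satisfies
\[
z_j^2=\varkappa n\big(t_{(j)}+r+2+o(1)\big),\qquad j\le h+1 .
\]
The gaps between these eigenvalues have order $\sqrt{n/\log n}$ in probability.

Let $j\le h$, and let $i$ be the index of $t_{(j)}$. The heavy part of the $j$-th eigenvector is a null vector of $S(z_j)$. By \eqref{schur} it can be scaled to equal $e_i+o(1)$. The light part is then $\Pi Be_i/z_j+o(1)$, whose leading term is supported on the lines crossing $i$. The gaps are much larger than $\iota\sqrt n$, so the Davis--Kahan theorem transfers this description to $R$.

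If $i$ is a row, it follows that the $j$-th left singular vector of $R$ is $\pm e_i+o(1)$. The $j$-th term in the SVD of $R$ is then $e_ie_i^TR+o(\omega)=e_ie_i^TN+o(\omega)$, by \eqref{R}. Columns are treated in the same way. Summing over $j\le h$ proves the lemma, because the entries where two selected lines cross are $O(\log n)$. \qed

\subsection{Proof of Lemma \ref{nondeg}}

Part (i) follows from the norms of the selected lines and Hoeffding's inequality.

In Model T, fix a transformed slice. Its \emph{right family} consists of the columns of $Q_k$ and the selected rows of $\widehat{\mathcal N}^{(k)}$. Its \emph{left family} consists of the columns of $P_k$ and the selected columns of $\widehat{\mathcal N}^{(k)}$. In Model E, the right family consists of the columns of all the $Q_k$ and the vectors $\mathcal N(1,:,c)$. The left family consists of the columns of all the $P_k$.

Within each family, the entries are $O(\log^Cn)$, the norms are at least $c\sqrt n$, and distinct vectors have inner products $O(\sqrt n\log^Cn)$. For vectors taken from $\mathcal N$, this follows from Hoeffding's inequality conditional on $\X$, and their norms have order $\omega$. Hence each family spans a space with leverage scores $O(n^{-1}\log^Cn)$. This remains true after deleting boundedly many coordinates.

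For (ii), note that
\[
\Z_\beta-\X=(1+\beta)p\,P_\sL\mathcal N+\big((1+\beta)p-1\big)P_\sL\X .
\]
A single line of $\widehat\X^{(k)}$ lies in the tangent space at $\widehat\X^{(k)}$. So the normal component of the $k$-th transformed slice of $\Z_\beta-\X$ is, up to $o(\omega)$, the sum of the selected lines of $(1+\beta)p\,\widehat{\mathcal N}^{(k)}$. By the near orthogonality above, this sum has $h_k$ singular values of order $\omega$. Lemma \ref{geo}(iii) now gives (ii).

For (iii), let $\mathcal S\in T_{\Z_0}$. In Model T, delete the selected lines from each transformed slice of $\mathcal S$. In Model E, delete the first row from each frontal slice. Each remaining block lies in the space $\{UA^T+BV^T\}$ generated by the corresponding left and right families. These families are independent of the mask on that block. By (P3),
\[
\|\PO P_{\sL^\perp}\mathcal S\|_F^2\ge(p-o(1))\|P_{\sL^\perp}\mathcal S\|_F^2 .
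\]
Adding $\|\PO P_\sL\mathcal S\|_F^2$ to both sides gives (iii). \qed

\subsection{Proof of Lemma \ref{blowup}}

Use bases in which $X=\diag(\Sigma,0)$. For bounded $E$ and small $s$, the matrix $X+sE$ has rank $r+1$ exactly when $E_{22}-sE_{21}(\Sigma+sE_{11})^{-1}E_{12}$ has rank one. So, on compact sets, the rescaled manifold is the image of $\mathscr C$ under a diffeomorphism that tends smoothly to the identity as $s\to0$. The curve $(Y-X)/s$ is the gradient flow of $\|\PO E\|_F^2/(2p)$ on this image, and its initial point is $E_0+O(s)$. The first claim follows from continuous dependence on parameters.

The tangent space of $\mathscr C$ at $E$ is $T=\{[U,u]A^T+C[V,v]^T\}$, which contains $E$. Thus $\dot E=-E-\sigma P_TN$. Comparing blocks gives \eqref{ode} and the equation for $\sigma$. \qed

\subsection{A Bound That Is Uniform in the Coefficients}

The coefficients in \eqref{ode} depend on the sample in a complicated way. The next lemma makes this dependence irrelevant. We write $\tO(A)$ for a quantity bounded by $n^{o(1)}A$, uniformly in all indices and times.

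Take at most $n$ row indices and $n$ column indices. For a row $i$ and a column $j$, let $\eta_{ij}=\eta_{ji}$ be as in Section 4.2. Put $\eta_{ij}=0$ for all other pairs. Give each column $j$ a further independent Bernoulli$(p)$ mark $\delta_j$, and put $\eta_j=\delta_j/p-1$. The \emph{type} $\tau(j)$ of a column is its mark. All rows have a third type.

Let $y_i(0)\in\R^d$ be deterministic, with $d$ fixed, and put $q_i=|y_i(0)|^2+1/n$. Suppose that, for a fixed $c>0$,
\[
\sum_iq_i=O(1),\qquad\max_iq_i\le p\zeta^2,\qquad T\ge1,\qquad\eps:=T\zeta=O(n^{-c}).
\]
Consider the system
\begin{equation}\label{driven}
y_i(t)=M_{\tau(i)}(t)y_i(0)+\int_0^tM_{\tau(i)}(t,t')\big[y_i(t')\otimes\Xi_i(t')\big]\,dt',\qquad\Xi_i=\sum_j\eta_{ij}y_jy_j^T .
\end{equation}

\begin{lemma}\label{tree}
With high probability, $\|(\sqrt{q_iq_j}\,\eta_{ij})\|$ and $\sum_j\eta_jq_j$ are $\tO(\zeta)$. Moreover, the following hold simultaneously for all $t_*\le T$, all continuous kernels $M$ bounded by a fixed constant, and all continuous solutions of \eqref{driven} on $[0,t_*]$.
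\begin{enumerate}
\item[(a)] $y_i(t)=M_{\tau(i)}(t)y_i(0)+\tO(\eps\sqrt{q_i})$ and $\Xi_i(t)=\tO(\zeta)$.
\item[(b)] Suppose the kernels of types $0$ and $1$ differ by at most $\vartheta$. Let $\Gamma=\sum_jy_j(0)y_j(0)^T$, with sums over columns. Then
\[
\sum_j\eta_jy_jy_j^T=(1-p)\big(M_1(t)\Gamma M_1(t)^T-M_0(t)\Gamma M_0(t)^T\big)+\tO(\zeta+\eps\vartheta).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The first two bounds follow from Bernstein's inequality. So do the bounds $\sum_j\eta_jy_j(0)y_j(0)^T=\tO(\zeta)$ and $\sum_j|\eta_j|q_j=O(1)$.

A \emph{tree vector} with no edges is a coordinate of $(y_i(0))_i$, restricted to one type or to all columns. If $z,z',z''$ are tree vectors with $k,k',k''$ edges, then $(z_i\sum_j\eta_{ij}z'_jz''_j)_i$ is a tree vector with $k+k'+k''+1$ edges.

Condition on the marks. Entry $i$ of a tree vector with $k$ edges is a factor bounded by $\sqrt{q_i}$, times a sum $S$. This sum runs over the labelings of a rooted tree with $k$ edges and root label $i$. Each edge contributes a factor $\eta$, and each nonroot vertex with label $j$ contributes a deterministic factor bounded by $q_j$. The expression $\sum_j\eta_{ij}z'_jz''_j$ is also such a sum.

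The power $S^{2m}$ is a sum of the same kind for a tree with $K=2mk$ edges. A labeling has nonzero expectation only if it uses each of its $e$ distinct edges at least twice, so $e\le K/2$. By connectedness, it then has at most $e$ distinct labels other than $i$. Since $\mathbb E|\eta|^j\le2p^{1-j}$, the edges contribute $O(p^{e-K})$. For a fixed pattern of coincidences, the vertex factors sum to $O((\max_jq_j)^{K-e})$. Thus $\mathbb ES^{2m}=O(\zeta^{2mk})$. As $m$ is arbitrary, $S=\tO(\zeta^k)$ with high probability, for all roots and each fixed tree.

Let $y^J$ be the $J$-th Picard iterate of \eqref{driven}, started from $y_i^0=M_{\tau(i)}(t)y_i(0)$. It is a finite combination of tree vectors, and those with $k$ edges have coefficients $O(T^k)$. \emph{Only these coefficients depend on the kernels.} Hence (a) holds for $y^J$, for all kernels at once. The difference $y^{J+1}-y^J$ involves only trees with more than $J$ edges. We may therefore fix $J$ so that its Euclidean norm is at most $n^{-6}$.

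The derivative at $y^J$ of the cubic map $y\mapsto(y_i\otimes\Xi_i)_i$ has norm
\[
O\big(\max_i|\Xi_i|+\|(\sqrt{q_iq_j}\,\eta_{ij})\|\big)=\tO(\zeta).
\]
Within distance $n^{-5}$ of $y^J$ this derivative changes by $O(n^{-5}\cdot n/p)=o(\zeta)$. Since $T\zeta=\eps$, a continuity argument gives $\|y-y^J\|\le2n^{-6}$ on $[0,t_*]$. This error is negligible in (a) and (b).

For (b), let $\bar y^J$ be the Picard iterate obtained by using the type $0$ kernels for all columns. The coefficients of trees with $k$ edges change by $O(\vartheta T^k)$. Therefore
\[
y_j^J(y_j^J)^T-y_j^0(y_j^0)^T=\bar y_j^J(\bar y_j^J)^T-\bar y_j^0(\bar y_j^0)^T+\tO(\eps\vartheta q_j).
\]
The tree vectors in $\bar y^J$ do not involve the marks. So the sum of the barred terms against $\eta_j$ is a combination of tree sums rooted at an additional row with entries $\eta_j$, and it is $\tO(\zeta)$. Finally, split $\sum_j\eta_jy_j^0(y_j^0)^T$ by type. This gives the main term of (b), with error $\tO(\zeta)$.
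\end{proof}

\subsection{Proof of Lemma \ref{main}}

A subscript $a$ or $b$ denotes a row of a factor, viewed as a vector. Put $L_a=(U_a,W_a,u_a)$ and $K_b=(B_b,V_b,v_b)$, so that $F=LK^T$. Then
\begin{equation}\label{fields}
(NK)_a=\Big(\sum_b\eta_{ab}K_bK_b^T\Big)L_a,\qquad(N^TL)_b=\Big(\sum_a\eta_{ab}L_aL_a^T\Big)K_b .
\end{equation}

\medskip\noindent\textbf{Part (i).}
Take for $y_i$ the vectors $L_a$ and $K_b$, with $\zeta\asymp\sqrt{\mu/(np)}$ and $T=n^{-c}\sqrt{np/\mu}$. Apart from the terms \eqref{fields}, the system \eqref{ode} is linear in each $y_i$, with coefficients that are entries of $L^TNK$. While $|L^TNK|\le n^{c/2}\zeta$, the propagators of this linear part are $I+O(n^{-c/2})$. Variation of constants then puts the system in the form \eqref{driven}. Lemma \ref{tree}(a) gives $y_i(t)=y_i(0)+o(\sqrt{q_i})$, and with \eqref{fields} it gives $L^TNK=\tO(\zeta)$. By continuity these bounds hold up to $T$. Hence $F=E_0+o(1)$ and $\sigma=(1+o(1))e^{-t}$.

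\medskip\noindent\textbf{Part (ii).}
We separate the first row from the others. Let $N'$ be $N$ with its first row set to zero, and use $\delta_b=\delta_{1b}$ as the mark of column $b$. Take
\[
T=2T_0,\qquad\zeta\asymp\sqrt{n^{-c_*}\mu/(np)},\qquad\eps=T\zeta\asymp n^{-c_*/2}.
\]
Note that $T_0\ge n^{c_*/2}$, by (A1).

\emph{Step 1: coordinates.} We may assume $u_1(0)>0$. Define
\begin{gather*}
x=u_1^2,\qquad\bar U=U_1/u_1,\qquad\bar W=W_1/u_1,\qquad\ell=x(1+|\bar U|^2)\le1,\\
\theta=p^{-1}\int_0^t\ell,\qquad\bar\theta=\min\{\theta,1\},\qquad m_0=\exp\int_0^t(\psi+\ell),\qquad m_1=m_0e^{-\theta},\\
\gamma=V^TN^Tu,\qquad\kappa=\gamma-\psi\bar W+\dot{\bar W}.
\end{gather*}
By (A2), $\bar U(0)$ and $\bar W(0)$ are $O(\eps)$. For rows $a\ge2$, use the coordinates $y_a=L_a$. For columns, use $y_b=(\tilde B_b,V_b,\phi_b)$, where
\[
\tilde B_b=B_b-v_b\bar U,\qquad\phi_b=F_{1b}/u_1=v_b+\bar U^TB_b+\bar W^TV_b .
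\]
This change of coordinates and its inverse are bounded when $\bar U$ and $\bar W$ are. Substituting $N_{1b}=\eta_bu_1\phi_b$ in \eqref{ode} gives
\begin{equation}\label{cols}
\begin{aligned}
\dot\phi_b&=(\psi-\eta_b\ell)\phi_b+\kappa^TV_b+\big[\dot{\bar U}^TB_b\big]-(N'^Tu)_b-\bar U^T(N'^TU)_b,\\
\dot{\tilde B}_b&=\psi\tilde B_b-\big[v_b\dot{\bar U}+(\gamma^TV_b)\bar U\big]-(N'^TU)_b+(N'^Tu)_b\bar U,\\
(\dot W_a,\dot u_a)&=\psi(W_a,u_a)+\big[(U^TN[V,v])^TU_a\big]-(N'[V,v])_a .
\end{aligned}
\end{equation}
The terms in large square brackets have coefficients of size $O(\varpi)$, where
\[
\varpi=|\dot{\bar U}|+|\bar U||\gamma|+|U^TN[V,v]| .
\]
These coefficients do not depend on the marks. Define $c_0,c_1\in\R^r$ by $c_0(0)=c_1(0)=\bar W(0)$ and
\[
\dot c_0=(\psi+\ell)c_0+\kappa,\qquad\dot c_1=(\psi+\ell-\dot\theta)c_1+\kappa .
\]
Their difference $d=c_1-c_0$ satisfies
\begin{equation}\label{deq}
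\frac{\mathrm d}{\mathrm d\theta}\Big(\frac d{m_0}\Big)=-\frac{c_1}{m_0},\qquad d(0)=0 .
\end{equation}

\emph{Step 2: a priori bounds.} Let $[0,t_*]$ be the largest interval on which
\begin{equation}\label{clock}
t\le T,\qquad\int_0^t\bar\theta\le\log^2n,
\end{equation}
and
\begin{equation}\label{boot}
\tfrac12\le m_0\le\frac2{\sqrt{1-p}},\quad u_1\ge\tfrac12u_1(0),\quad|\bar W|+|c_0|+|c_1|\le\sqrt\eps,\quad\int_0^t(|\kappa|+\varpi)\le1 .
\end{equation}
We will show that the inequalities \eqref{boot} are strict on $[0,t_*]$. Put $\nu=\zeta+\eps\bar\theta$, so that $\int_0^{t_*}\nu=\tO(\eps)$.

Under \eqref{boot}, the propagators of the linear parts of \eqref{cols} are bounded. Indeed, $\psi$ and $\psi-\eta_b\ell$ are both at most $\psi+\ell=\dot m_0/m_0$. The generators for the two marks differ by a matrix of norm $\dot\theta$. By Duhamel's formula, their propagators up to time $t$ differ by $O(\bar\theta(t))$. So Lemma \ref{tree} applies with $\vartheta=O(\bar\theta(t))$. It gives
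\[
L^TN'K=\tO(\zeta),\qquad\sum_b\eta_by_by_b^T=\tO(\zeta+\bar\theta).
\]

Put $A_v=\sum_b\eta_b\phi_bv_b$ and $A_V=\sum_b\eta_b\phi_bV_b$. Since $|U_1|=O(\zeta)$, we obtain
\[
\psi=xA_v+\tO(\zeta),\qquad\gamma=xA_V+\tO(\zeta),\qquad U^TN[V,v]=\tO(\zeta).
\]
The first rows of the equations for $u$ and $W$ in \eqref{ode} become
\begin{equation}\label{first}
\dot u_1/u_1=-(1-x)A_v+\tO(\zeta),\qquad\dot{\bar W}=A_v\bar W-A_V+\tO(\zeta).
\end{equation}
We have $\bar U=O(\eps)$ and $\dot{\bar U}=-\bar U\dot u_1/u_1$. It follows that $\int_0^{t_*}\varpi=\tO(\eps)$.

Consequently, removing the bracketed terms from \eqref{cols} changes each propagator by $\tO(\eps)$. By Duhamel's formula again, it changes the difference of the two column propagators by $\tO(\eps\bar\theta)$. The remaining linear equations are solved by $m_0,m_1,c_0,c_1$. Lemma \ref{tree}(a) now yields
\begin{equation}\label{rows}
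\begin{gathered}
\phi_b=m_{\delta_b}v_b(0)+c_{\delta_b}^TV_b+\tO(\eps\sqrt{q_b}),\qquad\tilde B_b=m_0e^{-p\theta}B_b(0)+\tO(\eps\sqrt{q_b}),\\
(W_a,u_a)=m_0e^{-p\theta}(W_a(0),u_a(0))+\tO(\eps\sqrt{q_a}).
\end{gathered}
\end{equation}

\emph{Step 3: the reduced equations.} Insert \eqref{rows} into the identities $\|v\|=1$ and $V^Tv=0$. Using \eqref{boot}, we get
\begin{equation}\label{norm}
m_0^2\,(1-p+pe^{-2\theta})=1+\tO(\eps),\qquad c_1=\bar W+(1-p)d+\tO(\eps).
\end{equation}
By \eqref{deq} and \eqref{boot}, $d=O(\sqrt\eps\,\bar\theta)$. So Lemma \ref{tree}(b) gives
\[
A_V=(1-p)d+\tO(\nu),\qquad A_v=(1-p)(m_1^2-m_0^2)+\tO(\nu)=-\xi(\theta)+\tO(\nu),
\]
where
\[
\xi(\theta)=\frac{(1-p)(1-e^{-2\theta})}{1-p+pe^{-2\theta}} .
\]
With $z=x/p$, equations \eqref{first} become
\begin{gather}
\dot z=2z\big((1-x)\xi(\theta)+\tO(\nu)\big),\qquad\dot\theta=(1+O(\eps^2))z,\label{red}\\
\dot{\bar W}=-\xi(\theta)\bar W-(1-p)d+\tO(\nu).\label{redW}
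\end{gather}
The first two conditions in \eqref{boot} are strict, by \eqref{norm} and \eqref{red}. Also $\kappa=\tO(\zeta+\sqrt\eps\,\bar\theta)$, so the last condition is strict.

\emph{Step 4: the scalar system.} Fix a small $\theta_0>0$. The term $\tO(\zeta)$ in \eqref{red} can be absorbed in an integrating factor $1+o(1)$. Use $\theta$ as the independent variable, and put $z_0=\mu/(np)$. For $\theta\le\theta_0$ we first obtain $z=O(z_0+\theta^2)$, so $x=O(\theta_0^2)+o(1)$. Since $\xi(\theta)=2(1-p)\theta(1+O(\theta))$, we then obtain
\[
z=(1+O(\theta_0)+o(1))\big(z_0+2(1-p)\theta^2\big).
\]
Unless $t_*$ comes first, $\theta$ therefore reaches $\theta_0$ at the time
\begin{equation}\label{t1}
t_1=(1+O(\theta_0)+o(1))\int_0^{\theta_0}\frac{\mathrm d\theta}{z_0+2(1-p)\theta^2}=(1+O(\theta_0)+o(1))\,T_0 .
\end{equation}
The same change of variable shows that $\int\bar\theta\,dt=O(\log n)$ up to that time.

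After $t_1$, the function $\xi$ is bounded below by a positive constant. By \eqref{red}, $x$ then grows exponentially whenever $x\le3/4$. Hence $\dot\theta$ stays above a positive constant, and $x\ge1/2$ from time $t_1+O(\log n)$ on. These constants depend on $\theta_0$.

\emph{Step 5: stability of $\bar W$.} Substitute the second identity of \eqref{norm} in \eqref{deq} and integrate. With $\Lambda(t)=\max_{[0,t]}|\bar W|$, this gives
\[
(1-p)|d|\le I(\theta)\Lambda+\tO(\eps\bar\theta),\qquad
I(\theta)=(1-p)\int_0^\theta e^{-(1-p)(\theta-\theta')}\sqrt{\frac{1-p+pe^{-2\theta'}}{1-p+pe^{-2\theta}}}\;\mathrm d\theta' .
\]
For $\theta\le\theta_0$, we have $I(\theta)=(1-p)\theta(1+O(\theta))\le\xi(\theta)$. For all $\theta$, we have $I(\theta)\le1+Ce^{-(1-p)\theta}$ and $\xi(\theta)\ge1-Ce^{-2\theta}$. Since $\dot\theta$ is bounded below after $t_1$, it follows that $\int_0^{t_*}(I-\xi)_+\,dt=O(1)$. By \eqref{redW}, almost everywhere,
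\[
\dot\Lambda\le(I-\xi)_+\Lambda+\tO(\nu).
\]
Gronwall's inequality gives $\Lambda=\tO(\eps)$. Then $d$, $c_0$ and $c_1$ are also $\tO(\eps)$, and the third condition in \eqref{boot} is strict.

\emph{Step 6: conclusion.} Only \eqref{clock} can end the interval. By Step 4, $t_*>t_1+C\log n$ for every fixed $C$. Choose $t_2=t_1+O(\log n)$ so that $x\ge1/2$ on $[t_2-\log n,t_2]$. Then $\frac12\log n\le p\theta(t_2)=O(\log n)$. From $\sigma=e^{-t+p\theta}/m_0$ we get
\[
\log\sigma(t_2)=-t_1+O(\log n).
\]
Letting $\theta_0$ tend to zero slowly in \eqref{t1} gives the stated asymptotics of $t_2$ and $\sigma(t_2)$.

For \eqref{rip}, put $\tilde V=[V,v]$ and write $S=U'A^T+C\tilde V^T$ with $\tilde V^TA=0$. Here $U'$ is $U$ with its first row set to zero, and $C$ has zero first row. Then $\|S\|_F^2=(1+o(1))(\|A\|_F^2+\|C\|_F^2)$. Expand $\sum_{a,b}\eta_{ab}S_{ab}^2$. The two square terms are bounded by $O(\max_i|\Xi_i|)\|S\|_F^2$. The cross term is bounded by $O(\|(\sqrt{q_iq_j}\,\eta_{ij})\|)\|S\|_F^2$. Both are $o(\|S\|_F^2)$, which proves \eqref{rip}.

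Finally, $e^{-p\theta}$ and $m_1$ are $o(1)$ at $t_2$. By \eqref{rows}, $F$ without its first row has Frobenius norm $o(1)$. Also
\[
p^{-1}\sum_b\delta_bF_{1b}^2\le p^{-1}\sum_b\delta_b\phi_b^2=o(1)\,p^{-1}\sum_b\delta_bq_b=o(1).
\]
Together with \eqref{rip}, this gives $p^{-1}\|\PO F(t_2)\|_F^2=o(1)$. \qed

\begin{thebibliography}{99}

\bibitem{ADK} J. Alt, R. Ducatez and A. Knowles, Extremal eigenvalues of critical Erd\H{o}s--R\'enyi graphs, Ann. Probab. 49 (2021).

\bibitem{BvH} A. S. Bandeira and R. van Handel, Sharp nonasymptotic bounds on the norm of random matrices with independent entries, Ann. Probab. 44 (2016).

\bibitem{BLM} M. Bayati, M. Lelarge and A. Montanari, Universality in polytope phase transitions and message passing algorithms, Ann. Appl. Probab. 25 (2015).

\bibitem{CLY} J.-F. Cai, X. Lu and J. You, Near-optimal nonconvex matrix completion, arXiv:2609.17048.

\bibitem{CR} E. J. Cand\`es and B. Recht, Exact matrix completion via convex optimization, Found. Comput. Math. 9 (2009).

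\bibitem{CL} J. Chen and X. Li, Model-free nonconvex matrix completion: local minima analysis and applications in memory-efficient kernel PCA, arXiv:1711.01742.

\bibitem{GA} B. Gao and P.-A. Absil, A Riemannian rank-adaptive method for low-rank matrix completion, Comput. Optim. Appl. 81 (2022).

\bibitem{Har} E. Hariri, Optimal sampling and nonconvex recovery for matrix completion, arXiv:2612.47139.

\bibitem{KKA} E. Kernfeld, M. Kilmer and S. Aeron, Tensor--tensor products with invertible linear transforms, Linear Algebra Appl. 485 (2015).

\bibitem{KMO} R. H. Keshavan, A. Montanari and S. Oh, Matrix completion from a few entries, IEEE Trans. Inform. Theory 56 (2010).

\bibitem{KL} O. Koch and C. Lubich, Dynamical low-rank approximation, SIAM J. Matrix Anal. Appl. 29 (2007).

\bibitem{LS} J. O. Lee and K. Schnelli, Extremal eigenvalues and eigenvectors of deformed Wigner matrices, Probab. Theory Related Fields 164 (2016).

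\bibitem{LZ} Y. Luo and A. R. Zhang, Tensor-on-tensor regression: Riemannian optimization, over-parameterization, statistical-computational gap and their interplay, Ann. Statist. 52 (2024).

\bibitem{MWCC} C. Ma, K. Wang, Y. Chi and Y. Chen, Implicit regularization in nonconvex statistical estimation, Found. Comput. Math. 20 (2020).

\bibitem{MF} J. Ma and S. Fattahi, Convergence of gradient descent with small initialization for unregularized matrix completion, Conference on Learning Theory, 2024.

\bibitem{RV} M. Rudelson and R. Vershynin, Hanson--Wright inequality and sub-Gaussian concentration, Electron. Commun. Probab. 18 (2013).

\bibitem{SWN} G.-J. Song, X.-Z. Wang and M. K. Ng, Riemannian conjugate gradient descent method for third-order tensor completion, arXiv:2011.11417.

\bibitem{Tr} J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012).

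\bibitem{Van} B. Vandereycken, Low-rank matrix completion by Riemannian optimization, SIAM J. Optim. 23 (2013).

\bibitem{WCW} H. Wang, J. Chen and K. Wei, Implicit regularization and entrywise convergence of Riemannian optimization for low Tucker-rank tensor completion, arXiv:2108.07899.

\bibitem{WCCL} K. Wei, J.-F. Cai, T. F. Chan and S. Leung, Guarantees of Riemannian optimization for low rank matrix completion, arXiv:1603.06610.

\bibitem{ZA} Z. Zhang and S. Aeron, Exact tensor completion using t-SVD, arXiv:1502.04689.

\end{thebibliography}

\end{document}
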